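# Logistic collapse of generalized lambda models fitted by maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized lambda models emulate the response distribution of a stochastic simulator without replications. Their maximum likelihood estimator has been studied when the simulator belongs to the model, but it is used when the simulator is only close to it. In this paper, we ask what the estimator converges to in that case. We consider independent bounded inputs with a density, fixed polynomial bases that represent the mean and the log-variance exactly, and a compact search space containing the limit in its interior.

For Gaussian noise, the emulator converges to a *logistic* distribution, although the family contains a nearly perfect approximation of the normal one. The same holds for every symmetric unimodal noise with a positive continuous density that is lighter than the logistic in van Zwet's convex order. The logistic shape also persists under small perturbations of the Gaussian simulator that keep both tails unbounded.

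For Gaussian noise and a mild condition on the input distribution, we derive the joint limit law of all coefficients. With $N$ runs, the shape parameters decay like $(\log N)^{-1/2}$, and the fluctuations are determined by a fixed number $d$ of extreme runs. If the variance is not constant, the error of the emulated mean has exact order $1/\log N$, whereas least squares achieves $N^{-1/2}$. Finally, $N$ times the probability that a new run falls outside the emulated support converges to a gamma distribution with shape $d$.

## 1 Introduction

A stochastic simulator returns a different output each time it is run with the same input. When runs are expensive, it is replaced by an emulator of the conditional distribution of the output. The *generalized lambda model* (GLaM) of Zhu and Sudret [21, 22] is such an emulator. It describes the response by a generalized lambda distribution (GLD) whose parameters are expanded on polynomials of the input. It has since been used for multifidelity modeling [6] and reliability-based design [11].

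In [22], the coefficients are estimated from single runs by maximum likelihood, and a consistency theorem is given for simulators that are exactly GLaMs. Applications rest on the weaker premise that GLDs approximate the response well. The normal distribution is the standard example: shape parameters near $0.14$ reproduce it very accurately [7], and the algorithm of [22] starts from such a shape. It is natural to ask whether the estimator stays near this approximation as data accumulate. To our knowledge, the question has not been considered.

Three groups of results are related to it. The first is the *theory of misspecified likelihoods*, in which the estimator converges to a Kullback–Leibler projection, at rate $N^{-1/2}$ in regular models [20]. It is known that a small misspecification can ruin maximum likelihood, notably when the support depends on the parameter [1]. This does not identify the limit for GLaMs, or the rate. Savalei [14] computed the projection of the normal distribution within the logistic family alone.

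The second group concerns *parameter-dependent supports* in correctly specified models [2, 15]. There, the fitted endpoint estimates a true endpoint. In our setting, no true endpoint exists.

The third group concerns *linear programming estimators* and extreme regression quantiles [4, 8, 12, 16], whose limits solve optimization problems over Poisson processes. These estimators are designed to follow the extremes. We show that a program of the same type governs the GLaM estimator, including its estimate of the mean.

The present paper makes two contributions. We identify the projection over the whole four-parameter family, for a class of noise distributions that includes the normal one. We then obtain the rates and the joint limit law of the estimator for Gaussian noise.

Section 2 recalls the model. Section 3 gives the limit of the estimator, and Section 4 its fluctuations. Section 5 presents examples, and Section 6 concludes. All proofs are in the Appendix.

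## 2 Generalized lambda models

### 2.1 Formulation

The GLD of Freimer, Kollia, Mudholkar and Lin [5] has the quantile function

$$
Q(u;\boldsymbol\lambda)=\lambda_1+\frac1{\lambda_2}\left(\frac{u^{\lambda_3}-1}{\lambda_3}-\frac{(1-u)^{\lambda_4}-1}{\lambda_4}\right),\qquad \lambda_2>0,
$$

extended by continuity to $\lambda_3=0$ or $\lambda_4=0$. Its density at $y=Q(u;\boldsymbol\lambda)$ is

$$
f^{\rm GLD}(y;\boldsymbol\lambda)=\frac{\lambda_2}{u^{\lambda_3-1}+(1-u)^{\lambda_4-1}}. \tag{1}
$$

The support has the lower endpoint $\lambda_1-1/(\lambda_2\lambda_3)$ if $\lambda_3>0$, and is unbounded below otherwise. Likewise, it has the upper endpoint $\lambda_1+1/(\lambda_2\lambda_4)$ if $\lambda_4>0$. The case $\lambda_3=\lambda_4=0$ is the logistic distribution with scale $1/\lambda_2$. For $\lambda_3,\lambda_4>-1$, the mean is

$$
\lambda_1-\frac1{\lambda_2}\left(\frac1{\lambda_3+1}-\frac1{\lambda_4+1}\right). \tag{2}
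$$

Let the input $X\in\mathbb R^M$ have distribution $P_X$, and let $\{\psi_\alpha\}$ be polynomials orthonormal for $P_X$, with $\psi_0=1$. Fix finite truncation sets $\mathcal A_1,\dots,\mathcal A_4$ containing $0$, and put $V_l=\operatorname{span}\{\psi_\alpha:\alpha\in\mathcal A_l\}$. A GLaM assigns to $x$ the GLD with parameters $\boldsymbol\lambda(x;c)$, where

$$
\lambda_1\in V_1,\qquad \log\lambda_2\in V_2,\qquad \lambda_3\in V_3,\qquad \lambda_4\in V_4,
$$

and $c$ collects the coefficients.

### 2.2 Estimation of the model parameters

The data are independent copies $(X_i,Y_i)$, $i\le N$, of the input and the response. The log-likelihood is

$$
\mathsf L(c)=\sum_{i=1}^N\log f^{\rm GLD}\big(Y_i;\boldsymbol\lambda(X_i;c)\big).
$$

Given a search space $\mathcal C$, let $\hat c\in\mathcal C$ be any estimator with $\mathsf L(\hat c)\ge\sup_{\mathcal C}\mathsf L-1$. This includes exact maximizers. We write $\hat\lambda_l(x)=\lambda_l(x;\hat c)$, and $\hat\mu(x)$ for the emulated mean.

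As in [22], accuracy is measured by the Wasserstein distance $d_{\rm WS}$ of order two, which is the $L^2(0,1)$ distance between quantile functions. The error $\mathcal E(c)$ is this distance between the true and emulated response at $x$, divided by the true standard deviation and averaged over $P_X$.

## 3 The limit of the estimator

### 3.1 Symmetric noise

Consider the simulator

$$
Y=\mu(X)+\sigma(X)Z, \tag{3}
$$

with $Z$ independent of $X$. We call $Z$ *light* if it satisfies two conditions:

- its density $p$ is continuous, positive, even, and nonincreasing on $[0,\infty)$;
- $\tau=\log\{F/(1-F)\}$ is convex on $[0,\infty)$, where $F$ is its distribution function.

The second condition says that $Z$ precedes the logistic distribution in the order of van Zwet [18]. The normal distribution is light. Indeed, $\tau'(y)$ is the sum of the hazard rates at $y$ and $-y$, and the normal hazard rate is convex [13].

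Let $s>0$ be the unique solution of

$$
\mathbb E\left[\frac Zs\tanh\frac Z{2s}\right]=1. \tag{4}
$$

Let $c_*$ denote the *logistic model*: $\lambda_1=\mu$, $\lambda_2=1/(s\sigma)$ and $\lambda_3=\lambda_4=0$.

**Theorem 1.** *Let $Z$ in (3) be light, and suppose that the following conditions hold.*

1. *$P_X$ is absolutely continuous and has compact support $D$.*
2. *$\mu\in V_1$ and $\log\sigma\in V_2$.*
3. *$\mathcal C$ is compact and contains $c_*$ in its interior.*

*Then $\hat c\to c_*$ almost surely. Moreover, $\mathcal E(\hat c)\to d_{\rm WS}(Z,sZ_0)/\sqrt{\operatorname{Var}Z}$ almost surely, where $Z_0$ is standard logistic.*

Positive shape parameters are excluded in the limit for a simple reason: they give a bounded support, which the data eventually leave. The substance of the theorem is that no other GLD, symmetric or not, has a higher expected log-likelihood than the logistic one.

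### 3.2 Perturbed simulators

The collapse requires neither exact symmetry nor exact polynomial moments.

**Theorem 2.** *Let $Z$ be standard normal and assume conditions 1–3. There are $k\ge1$ and $\delta>0$ with the following property. Suppose that the data come from $Y=\mu(X)+\sigma(X)Z'$, where $\mathbb E|Z'-Z|^k\le\delta$. Suppose also that, for almost every $x$, the distribution of $Z'$ given $X=x$ is unbounded above and below. Then $\hat\lambda_3\to0$ and $\hat\lambda_4\to0$ uniformly on $D$, almost surely.*

The exponent $k$ is absolute, while $\delta$ depends on $P_X$, $\mu$, $\sigma$, the truncation sets and $\mathcal C$. The variable $Z'$ may be skewed and may depend on $X$. Hence the theorem covers small truncation errors. It also shows that a small skewness, or a small variation of the shape with $x$, is erased entirely in the limit.

## 4 Fluctuations for Gaussian noise

In this section, $Z$ is standard normal, with distribution function $\Phi$. Define $z_N$ by $1-\Phi(z_N)=1/N$, so that $z_N^2\sim2\log N$. With $U=1/(1+e^{-Z/s})$, put

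$$
\gamma=\mathbb E\left[(U-\tfrac12)\log^2U-(1-U)\log U\right]. \tag{5}
$$

Lemma 4 shows that $\gamma>0$.

### 4.1 A random linear program

Let $\Xi=\{-1,1\}\times D$, where the sign labels the lower or upper endpoint. Let $\nu$ be the measure on $\Xi$ given by $\nu(h)=\mathbb E[h(-1,X)+h(1,X)]$. Let $W$ be the space of functions of the form

$$
h(-1,\cdot)=p_2+p_3,\qquad h(1,\cdot)=p_2+p_4,\qquad p_l\in V_l. \tag{6}
$$

Its dimension is

$$
d=|\mathcal A_2|+|\mathcal A_3|+|\mathcal A_4|-|\mathcal A_2\cap\mathcal A_3\cap\mathcal A_4|.
$$

The decomposition (6) is unique if we require $p_2\perp V_2\cap V_3\cap V_4$ in $L^2(P_X)$. We call this decomposition *canonical*.

Let $(\xi_j,G_j)_{j\ge1}$, with $\xi_j=(\varsigma_j,x_j)$, be a Poisson process on $\Xi\times\mathbb R$ with intensity $\nu(\mathrm d\xi)\,e^{-g}\mathrm dg$. Consider the program

$$
\text{minimize }\nu(h)\text{ over }h\in W,\quad\text{subject to }h(\xi_j)\ge G_j\text{ for all }j. \tag{7}
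$$

**Proposition 1.** *Under conditions 1 and 2, the following statements hold.*

*(i) Almost surely, (7) has a unique solution $h^*$, and its set $J$ of active constraints has exactly $d$ elements. Evaluation at $(\xi_j)_{j\in J}$ is an isomorphism from $W$ to $\mathbb R^d$, and there are weights $w_j>0$ such that*

$$
\nu(h)=\sum_{j\in J}w_jh(\xi_j)\qquad\text{for all }h\in W. \tag{8}
$$

*(ii) The variable $\nu(e^{-h^*})$ has the $\operatorname{Gamma}(d,1)$ distribution.*

*(iii) Let $K$ be the reproducing kernel of $V_1/\sigma=\{p/\sigma:p\in V_1\}$ in $L^2(P_X)$, and set*

$$
m^*(x)=\gamma s\sum_{j\in J}\varsigma_jw_jK(x,x_j). \tag{9}
$$

*Suppose that $\sigma$ is not constant, or that some index of $\mathcal A_1$ lies in at most one of $\mathcal A_2,\mathcal A_3,\mathcal A_4$. Then $m^*\ne0$ almost surely.*

Statement (ii) is a Poisson counterpart of the beta law of Campi and Garatti for fully supported random programs [3]. Its proof uses the invariance argument behind the gamma-type results of [10].

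### 4.2 The limit law

**Theorem 3.** *Let $Z$ in (3) be standard normal and assume conditions 1–3. Assume also that, for some $\beta>0$ and all small $\delta$, every ball of radius $\delta$ centered in $D$ has $P_X$-measure at least $\delta^\beta$. Let $(p_2^*,p_3^*,p_4^*)$ be the canonical decomposition of $h^*$.*

*There is a deterministic sequence $s_N=s+O(1/z_N)$ such that, jointly in distribution and for the uniform norm on $D$,*

$$
\begin{aligned}
z_N^2(\hat\lambda_1-\mu)&\to\sigma m^*,\\
z_N^2\log(s_N\sigma\hat\lambda_2)&\to-p_2^*,\\
z_N^2\big(z_N\hat\lambda_l/s_N-1\big)&\to-p_l^*,\qquad l=3,4.
\end{aligned}
$$

*The first limit also holds with $\hat\mu$ in place of $\hat\lambda_1$. If $\pi_N$ is the probability, given the data, that a new run falls outside the emulated support, then $N\pi_N\to\operatorname{Gamma}(d,1)$ in distribution.*

The condition on balls holds, for instance, for uniform inputs on a box. Combining the theorem with Proposition 1(iii) gives the exact rates.

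**Corollary 1.** *Under the assumptions of Theorem 3, $\sqrt{2\log N}\,\hat\lambda_l\to s$ uniformly on $D$, in probability, for $l=3,4$. If $\sigma$ is not constant, then $(\log N)\sup_D|\hat\mu-\mu|$ converges in distribution to an almost surely positive and finite variable.*

The fitting procedure of [22] begins with ordinary least squares, which estimates $\mu$ at rate $N^{-1/2}$ in this setting. Maximizing the likelihood therefore replaces a root-$N$ estimate of the mean by a logarithmic one.

**Remark.** The mechanism is as follows. Because $\gamma>0$, the likelihood pushes the shape parameters up until the endpoints meet the most extreme runs. Moving the standardized location by $m$ toward such a run allows a further increase of order $m/z_N^2$ in the shape. The move costs a quantity of order $m^2$ in the bulk of the data. The two effects balance when $m$ is of order $z_N^{-2}$.

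## 5 Application examples

The decimal values in Section 5.1 are numerical approximations of one-dimensional integrals. No proof depends on them.

### 5.1 Example 1: a Gaussian simulator

For Gaussian noise, $s\approx0.572$, the reciprocal of Savalei's constant $1.749$ [14], and $\gamma\approx0.06$. The GLD with quantile function $4.91\{u^{0.14}-(1-u)^{0.14}\}$ has an error of about $0.006$ [cf. 7]. The limit in Theorem 1 has an error of about $0.10$. It overestimates the variance by the factor $s^2\pi^2/3\approx1.08$. It gives probability $9\times10^{-4}$ to the event $Y>\mu+4\sigma$, whose true probability is $3\times10^{-5}$.

The second example of [22] has five uniform inputs, Gaussian noise and a linear $\log\sigma$. Its mean is not polynomial, but Theorem 3 applies if that mean is replaced by an element of $V_1$. With full bases of degree one for $\log\lambda_2$, $\lambda_3$ and $\lambda_4$, we get $d=12$. Twelve runs then determine the leading fluctuations of the entire emulator, whatever the degree of $\mu$.

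These results do not contradict the experiments of [22], which use $N\le4{,}000$. A Gaussian variable leaves $[-4.91,4.91]$ only about once in a million runs, and the constant $\gamma s$ in (9) is small.

### 5.2 Example 2: simulators arbitrarily close to a GLaM

Take a centered GLD with $\lambda_3=\lambda_4=\lambda\in(0,1]$. At its quantile of level $u$,

$$
\tau'=\frac{\lambda_2}{(1-u)u^\lambda+u(1-u)^\lambda}.
$$

The denominator is concave and symmetric in $u$, so $\tau$ is convex to the right of the center. Continue $\tau$ linearly beyond the quantiles of levels $\delta$ and $1-\delta$. The resulting noise is light. As $\delta\to0$, it converges to the original GLD in total variation and in $d_{\rm WS}$. Yet Theorem 1 gives a logistic limit for every $\delta>0$.

For $\lambda=1$, the GLD is uniform. The uniform and logistic quantile functions have correlation $3/\pi$, so their normalized distance is at least $\sqrt{1-9/\pi^2}>0.29$, for any location and scale. Thus the limiting error exceeds $0.29$ for small $\delta$, while the error of the best GLaM tends to zero. A good approximation by GLDs does not guarantee a good limit.

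## 6 Conclusions

Under conditions 1–3, a GLaM fitted by maximum likelihood to light noise converges to a logistic model. For Gaussian noise, the logistic shape survives small perturbations with unbounded tails. Under the assumptions of Theorem 3, the convergence is logarithmic and is driven by $d$ extreme runs. When the variance depends on the input, the emulated mean inherits this slow rate.

The results concern global maximization, independent designs and fixed truncation sets. They do not cover Latin hypercube designs, adaptive bases, or the output of a local optimizer. The limit for strongly skewed responses, such as lognormal ones, remains to be determined.

For very large data sets, the results favor keeping the least-squares estimate of the mean. They also motivate criteria that tolerate a few runs outside the support, such as the $\rho$-estimators of [1].

## A Appendix

### A.1 Notation and regularity

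For $\vartheta=(m,r,a,b)\in\mathbb R^4$, let $\ell(y;\vartheta)$ be the log-density of the GLD with parameters $(m,e^{-r}/s,a,b)$. By (1), it is bounded above when $\vartheta$ stays in a compact set. It satisfies

$$
\ell(y;m,r,a,b)=\ell(-y;-m,r,b,a). \tag{10}
$$

We describe a GLaM by the function

$$
\theta=(m,r,a,b)=\big((\lambda_1-\mu)/\sigma,\ -\log(s\sigma\lambda_2),\ \lambda_3,\ \lambda_4\big),
$$

which belongs to $(V_1/\sigma)\times V_2\times V_3\times V_4$. This affine change of coordinates maps $c_*$ to $0$ and $\mathcal C$ to a compact neighborhood $\Theta$ of $0$. Up to a term independent of $c$, the function $\mathsf L/N$ equals

$$
L_N(\theta)=\frac1N\sum_{i=1}^N\ell\big(Z_i;\theta(X_i)\big).
$$

We write $\|\cdot\|$ for the uniform norm, and $\mathbb E[a]$ for $\mathbb E[a(X)]$. All our function spaces are finite-dimensional, so the uniform, $L^1$ and $L^2$ norms are equivalent. The constant $C$ may change from line to line.

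**Lemma 1.** *The function $\ell$ is smooth in $(y,\vartheta)$ wherever $y$ is interior to the support. There is a constant $C$ such that the following hold for $\vartheta\in[-1,1]^4$ and $w=(y-m)e^{-r}/s$.*

*(i) If $a,b\le1/\{C(1+|y|)\}$, then $y$ is interior to the support. Moreover, $\ell$ and its $\vartheta$-derivatives of order at most three are bounded in absolute value by $C(1+|y|)^C$.*

*(ii) If $a,b>0$ and $\min(1+aw,1-bw)\ge\delta$ with $\delta\in(0,1)$, then*

$$
\ell(y;\vartheta)\ge-C-\frac{\log(3/\delta)}{\min(a,b)}.
$$

*Proof.* Put $u=1/(1+e^{-t})$, $A=-\log u$, $B=-\log(1-u)$ and $e_a(v)=\int_0^ve^{-av'}\mathrm dv'$. The quantile equation reads

$$
w=S(t;a,b):=e_b(B)-e_a(A),
$$

and we have

$$
\partial_tS=(1-u)u^a+u(1-u)^b>0,\qquad \ell=-r-\log s-A-B-\log\partial_tS. \tag{11}
$$

Smoothness follows from the implicit function theorem.

(i) Choose $C$ so that the hypothesis implies $a,b\le1/\{2(1+|w|)\}$. Then $w$ is interior to the range of $S$. By symmetry, assume $t\ge0$. Then $A\le\log2$, $u^a\in[\frac12,2]$ and $0\le e_a(A)\le1$. It follows that $e_b(B)\le1+|w|$, and

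$$
e^{-bB}=1-b\,e_b(B)\in[\tfrac12,\,2+|w|].
$$

Hence $B\le2(1+|w|)$ and $\partial_tS\ge\frac12$. The derivatives of $A$ and $B$ in $t$ are bounded. Therefore each partial derivative of $S$ at this point is bounded by a constant times a power of $2+|w|$. Implicit differentiation of $S=w$ and (11) give the claim.

(ii) Here $\partial_tS\le1$, so $\ell\ge-C-A-B$. Assume again $t\ge0$. Then $e_a(A)\le A\le2(1-u)$, and

$$
\delta\le1-bw=(1-u)^b+b\,e_a(A)\le3(1-u)^b.
$$

Thus $B\le b^{-1}\log(3/\delta)$, while $A\le\log2$. ∎

### A.2 The Kullback–Leibler projection

The first step shows that every GLD with full support is, after symmetrization, at least as heavy as the logistic distribution.

**Lemma 2.** *Let $f$ be a GLD density with shape parameters $a,b\le0$. Let $f^\#$ be its symmetric decreasing rearrangement, with distribution function $F^\#$. Then $T=\log\{F^\#/(1-F^\#)\}$ is odd and continuously differentiable, and $T'$ is positive and nonincreasing on $[0,\infty)$.*

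*Proof.* We may take $\lambda_2=1$. The function $q(u)=u^{a-1}+(1-u)^{b-1}$ is strictly convex and tends to infinity at $0$ and $1$. For $v>\min q$, let $u_1<u_2$ solve $q=v$, and put $L=u_2-u_1$.

The set $\{f>1/v\}$ is the interval $(Q(u_1),Q(u_2))$, which has mass $L$. Its half-length $y(v)$ increases continuously from $0$ to $\infty$. At $y=y(v)$, we have $f^\#=1/v$ and $F^\#=(1+L)/2$. Consequently,

$$
T'(y(v))=\frac4{v(1-L^2)}.
$$

It remains to show that $v(1-L^2)$ is nondecreasing. Consider

$$
H(u)=u(1-u)\{q(u)-v\}=(1-u)u^a+u(1-u)^b-vu(1-u).
$$

The first two terms on the right are convex because $a,b\le0$. Hence $H''\ge2v$. Since $H(u_1)=H(u_2)=0$, Taylor's formula gives

$$
u_j(1-u_j)|q'(u_j)|=|H'(u_j)|\ge vL,\qquad j=1,2.
$$

Therefore

$$
\frac{\mathrm dL}{\mathrm dv}=\sum_{j=1}^2\frac1{|q'(u_j)|}\le\frac{u_1(1-u_1)+u_2(1-u_2)}{vL}\le\frac{1-L^2}{2vL}.
$$

The last step uses $\sum_j(u_j-\frac12)^2\ge L^2/2$. The resulting inequality says that $v(1-L^2)$ has a nonnegative derivative. ∎

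A light $Z$ has all moments, because $\tau(y)\ge\tau'(0)y$ for $y\ge0$. For a function $T$ with a continuous, polynomially bounded derivative, define

$$
\mathcal S(T)=\mathbb E\left[sT'(Z)-\tanh\Big(\frac Z{2s}\Big)T(Z)\right].
$$

By symmetry and (4), $\mathcal S$ vanishes on affine functions.

**Lemma 3.** *Let $Z$ be light and $T$ be odd. If $T'$ is nonincreasing on $[0,\infty)$, then $\mathcal S(T)\le0$. If $Z$ is standard normal and $T'$ is strictly increasing on $[0,\infty)$, then $\mathcal S(T)>0$.*

*Proof.* By Fubini's theorem,

$$
\mathcal S(T)=2\int_0^\infty T'(y)\zeta(y)\,\mathrm dy,\qquad \zeta(y)=sp(y)-\int_y^\infty\tanh\Big(\frac t{2s}\Big)p(t)\,\mathrm dt.
$$

Taking $T$ linear shows that $\int_0^\infty\zeta=0$. We claim that $\zeta$ changes sign at most once, from negative to positive.

We have $p=\tau'F(1-F)$ and $F(y)\{1-F(y)\}=\int_y^\infty\tanh(\tau/2)\,p$. Hence

$$
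\frac{\zeta}{F(1-F)}=s\tau'-R,
$$

where $R(y)$ is the average over $(y,\infty)$, with weight $\tanh(\tau/2)\,p$, of

$$
\omega(t)=\frac{\tanh(t/2s)}{\tanh(\tau(t)/2)}.
$$

By convexity, $\tau(t)/t$ is nondecreasing and $t\tau'\ge\tau$. Let $y_1=\inf\{t>0:\tau(t)>t/s\}\in[0,\infty]$.

On $(y_1,\infty)$, we have $s\tau'>1$ and $\omega<1$, so $\zeta>0$. On $(0,y_1)$, we have $\omega\ge1$ and

$$
t(\log\omega)'(t)=\frac{t/s}{\sinh(t/s)}-\frac{t\tau'}{\sinh\tau}\le\frac{t/s}{\sinh(t/s)}-\frac{\tau}{\sinh\tau}\le0,
$$

because $v/\sinh v$ is decreasing. For $y<y_1$, it follows that $\omega(y)\ge\omega(t)$ for all $t>y$. Thus $\omega(y)\ge R(y)$, which gives $R'(y)\le0$. So $s\tau'-R$ is nondecreasing on $(0,y_1)$, and the claim follows.

Since $\int_0^\infty\zeta=0$, there is $y_0\in(0,\infty)$ with $\zeta\le0$ before $y_0$ and $\zeta\ge0$ after it. Both assertions follow from

$$
\mathcal S(T)=2\int_0^\infty\{T'(y)-T'(y_0)\}\zeta(y)\,\mathrm dy.
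$$

For the strict inequality, note that in the normal case $\zeta'(y)=p(y)\{\tanh(y/2s)-sy\}$ is not identically zero. ∎

**Lemma 4.** *Let $Z$ be light and put $\Lambda(\vartheta)=\mathbb E\,\ell(Z;\vartheta)$. Then $\Lambda(\vartheta)<\Lambda(0)$ for every $\vartheta\ne0$. If $Z$ is standard normal, then*

$$
\mathbb E\nabla_\vartheta\ell(Z;0)=(0,0,\gamma,\gamma),\qquad\gamma>0,
$$

*and the $(m,r)$-block of $\mathbb E\nabla_\vartheta^2\ell(Z;0)$ is $-\operatorname{diag}(1,I)$ for some $I>0$.*

*Proof.* If $a>0$ or $b>0$, then $\Lambda(\vartheta)=-\infty$. Assume $a,b\le0$, and let $f$ be the corresponding density.

Let $f_0$ be the standard logistic density. Its logarithm is strictly concave, with derivative $-\tanh(t/2)$. Let $T$ have a continuous, positive, bounded derivative. The tangent inequality for $\log f_0$ at $Z/s$, the bound $\log(sT')\le sT'-1$ and (4) give

$$
\mathbb E\log\{f_0(T(Z))T'(Z)\}\le\Lambda(0)+\mathcal S(T), \tag{12}
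$$

with equality only if $T(y)\equiv y/s$.

The superlevel sets of $f$ are intervals, and those of $f^\#$ are centered intervals of the same lengths. Since $p$ is even and unimodal, $f^\#(Z)$ is stochastically larger than $f(Z)$. Also $f^\#=f_0(T)T'$ with $T$ as in Lemma 2. Hence (12) and Lemma 3 give

$$
\Lambda(\vartheta)\le\mathbb E\log f^\#(Z)\le\Lambda(0).
$$

Equality forces $f^\#$ to be logistic. If $a<0$ or $b<0$, then $H''>2v$ in the proof of Lemma 2, so $T'$ is strictly decreasing and $f^\#$ is not logistic. Thus equality requires $a=b=0$. In that case, (12) with $T(y)=(y-m)e^{-r}/s$ shows that it also requires $m=r=0$.

Now let $Z$ be normal. At $\vartheta=0$, we have $\partial_tS\equiv1$ and $\partial_aS=\frac12\log^2u$. By (11),

$$
\partial_a\ell=(u-\tfrac12)\log^2u-(1-u)\log u,\qquad u=\frac1{1+e^{-y/s}}.
$$

The expected scores in $m$ and $r$ vanish by symmetry and (4). With (10), this gives the stated gradient.

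By symmetry, $2\gamma=\mathcal S(T)$ for the odd function $T=\frac12\{\log^2(1-u)-\log^2u\}$. Its derivative satisfies

$$
sT'=-u\log(1-u)-(1-u)\log u,
$$

which is symmetric and strictly convex in $u$. It is therefore strictly increasing in $y>0$, and Lemma 3 gives $\gamma>0$.

Finally,

$$
-\mathbb E\,\partial_m^2\ell=\frac2{s^2}\mathbb E[U(1-U)],\qquad -\mathbb E\,\partial_r^2\ell=1+\frac2{s^2}\mathbb E[Z^2U(1-U)]=:I.
$$

Gaussian integration by parts in (4) shows that the first quantity equals one. The mixed term vanishes by (10). ∎

### A.3 Convergence of the estimator

The next lemma is Wald's argument [19], [17, Section 5.2]. Let $\Theta_-=\{\theta\in\Theta:a,b\le0\text{ on }D\}$.

**Lemma 5.** *Suppose that the standardized response $Z'=(Y-\mu(X))/\sigma(X)$ is integrable and, given almost any input, unbounded above and below. Then $\mathcal M(\theta)=\mathbb E\,\ell(Z';\theta(X))$ is finite and continuous on $\Theta_-$. The distance from $\hat\theta$ to the set of maximizers of $\mathcal M$ on $\Theta_-$ tends to zero almost surely.*

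*Proof.* For bounded $a,b\le0$, the function $q$ of Lemma 2 satisfies $q\ge1/\{u(1-u)\}$ and $|q'|\le Cq^2$. Since $\partial_y\ell=-\lambda_2q'/q^2$, we obtain

$$
|\ell(y;\theta(x))-\ell(y';\theta(x))|\le C|y-y'|,\qquad\theta\in\Theta_-,\ x\in D. \tag{13}
$$

Finiteness and continuity follow by dominated convergence.

Fix $\theta\in\Theta$, and take the supremum of $\ell(Z';\theta'(X))$ over $\theta'$ in a ball around $\theta$. This variable is bounded above. If $\theta\in\Theta_-$, it decreases to $\ell(Z';\theta(X))$ as the ball shrinks. If $\theta\notin\Theta_-$ and the ball is small, it equals $-\infty$ with positive probability. Indeed, one endpoint is then uniformly bounded on a relatively open subset of $D$.

By monotone convergence, every $\theta$ other than a maximizer has a ball on which the expected supremum is less than $\max_{\Theta_-}\mathcal M$. Finitely many such balls cover the complement of any open neighborhood of the maximizers. By the strong law of large numbers, $\hat\theta$ eventually lies in none of them. ∎

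**Proof of Theorem 1.** Here $\mathcal M(\theta)=\mathbb E\,\Lambda(\theta(X))$. By Lemma 4, its unique maximizer is $0$, so Lemma 5 gives $\hat\theta\to0$. By dominated convergence, the quantile function depends continuously on $\vartheta$ near $0$ in $L^2(0,1)$. This gives the limit of the error. ∎

**Proof of Theorem 2.** Take $k>\max(C,1)$, with $C$ from Lemma 1(i). By Lemma 5, it suffices to show that all maximizers have $a=b=0$ when $\delta$ is small.

Suppose the contrary. Then there are $Z_n'$ with $\mathbb E|Z_n'-Z|^k\to0$ whose criteria $\mathcal M_n$ have maximizers $\theta_n=(m_n,r_n,a_n,b_n)\in\Theta_-$ with $(a_n,b_n)\ne0$. By (13), $\mathcal M_n$ converges uniformly on $\Theta_-$ to the Gaussian criterion. Hence $\theta_n\to0$.

For large $n$, the points $\theta_n^t=(m_n,r_n,ta_n,tb_n)$, $0\le t\le1$, lie in $\Theta_-$. Continuity of $\partial_a\ell$, Lemma 1(i) and uniform integrability give

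$$
\sup_t\mathbb E\big|\partial_a\ell(Z_n';\theta_n^t(X))-\partial_a\ell(Z;0)\big|\to0,
$$

and likewise for $\partial_b\ell$. Integrating over $t$ and using the independence of $Z$ and $X$, we get

$$
\mathcal M_n(\theta_n)-\mathcal M_n(\theta_n^0)=\gamma\,\mathbb E[a_n+b_n]+o(\|a_n\|+\|b_n\|).
$$

Since $a_n,b_n\le0$, equivalence of norms makes the right side negative for large $n$. This contradicts maximality. ∎

### A.4 Proof of Proposition 1

We realize the Poisson process with independent $\xi_j$ of law $\nu/2$ and $G_j=-\log(\Gamma_j/2)$. Here $\Gamma_j$ are the arrival times of an independent unit-rate Poisson process. Almost surely, $(\xi_j)$ is dense in $\Xi$ and $G_j\downarrow-\infty$.

**Lemma 6.** *Let $W'\supseteq W$ be a finite-dimensional space of functions on $\Xi$ whose two components extend to real-analytic functions on $\mathbb R^M$. Almost surely, the linear form $\nu$ on $W'$ is not a combination of fewer than $\dim W'$ of the evaluations $\delta_{\xi_j}$.*

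*Proof.* Suppose otherwise. Let $n<\dim W'$ be the least integer such that $\nu\in E:=\operatorname{span}(\delta_{\xi_1},\dots,\delta_{\xi_n})$ with positive probability. We work on this event, up to null sets.

By minimality and exchangeability, all coefficients in a representation of $\nu$ are nonzero. Hence, for each $j$, the space $E$ equals

$$
E_j=\operatorname{span}\big(\nu,\ \delta_{\xi_i}:i\le n,\ i\ne j\big).
$$

Both signs occur among $\varsigma_1,\dots,\varsigma_n$, because $W$ contains the indicator of each half of $\Xi$.

The space $E_j$ is defined without reference to $\xi_j$. By analyticity, the set $\{x:\delta_{(\varsigma_j,x)}\in E_j\}$ is either null or all of $\mathbb R^M$. On our event it contains $x_j$, so almost surely the second alternative holds. Thus $E$ contains every evaluation on $\Xi$. It is then the whole dual of $W'$, which contradicts $n<\dim W'$. ∎

**Proof of (i).** Large constants are feasible. Sublevel sets of $\nu$ in the feasible set are bounded. Otherwise, normalization would give a nonzero $h\in W$ with $\nu(h)\le0$ and $h(\xi_j)\ge0$ for all $j$, which density excludes. A minimizer $h^*$ therefore exists.

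Only finitely many constraints matter near $h^*$. By the theorems of Farkas and Carathéodory, $\nu$ is a positive combination of linearly independent active evaluations. Lemma 6 with $W'=W$ shows that there are $d$ of them. This proves (8).

By (8), every minimizer interpolates these $d$ points, which gives uniqueness. Given the $\xi_j$, any finite family of the $G_j$ has a joint density. Hence, almost surely, no further constraint is active.

**Proof of (ii).** Let $\mathcal Q\subset\Xi^d$ be the set of tuples whose evaluations form a basis of the dual of $W$ in which $\nu$ has positive coordinates. For $\boldsymbol\xi\in\mathcal Q$ and $\boldsymbol g\in\mathbb R^d$, let $h$ be the interpolant and put $v=\nu(e^{-h})$. The probability that no Poisson point lies above $h$ is $e^{-v}$.

By (i), exactly one set of $d$ Poisson points has its locations in $\mathcal Q$ and a feasible interpolant. The multivariate Mecke formula [9, Theorem 4.4] therefore gives, for measurable $\phi\ge0$,

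$$
\mathbb E\,\phi\big(\nu(e^{-h^*})\big)=\frac1{d!}\int_{\mathcal Q}\int_{\mathbb R^d}\phi(v)\,e^{-v}e^{-\sum_jg_j}\,\mathrm d\boldsymbol g\,\nu^{\otimes d}(\mathrm d\boldsymbol\xi).
$$

Write $g_j=t+g_j'$ with $g_1'=0$. Since $W$ contains the constants, $v=e^{-t}v_0$, where $v_0$ does not depend on $t$. The integral over $t$ equals

$$
e^{-\sum_jg_j'}\,v_0^{-d}\int_0^\infty\phi(v)v^{d-1}e^{-v}\,\mathrm dv.
$$

The law of $\nu(e^{-h^*})$ is thus proportional to $v^{d-1}e^{-v}\,\mathrm dv$, as claimed.

**Proof of (iii).** There is $m\in V_1/\sigma$ such that $\tilde m(\varsigma,x)=\varsigma m(x)$ is not in $W$. If $\sigma$ is not constant, take $m=1/\sigma$, which is not a polynomial. Otherwise, take $m=\psi_\alpha$ for the index in the hypothesis.

We have $\nu(\tilde m)=0$. If $m^*=0$, then $\sum_{j\in J}w_j\tilde m(\xi_j)=0$ by the reproducing property. So (8) holds on $W'=W+\mathbb R\tilde m$, which has dimension $d+1$. By Lemma 6, this has probability zero. ∎

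### A.5 Proof of Theorem 3

Write $z=z_N$, $\varepsilon=1/z$ and $\kappa=\gamma s$. We use the following standard limit, which is uniform for bounded $g$:

$$
N\{1-\Phi(z+\varepsilon g)\}\to e^{-g}. \tag{14}
$$

**Step 1: coupling.** Take $\xi_j$ and $\Gamma_j$ as in Section A.4. For $j\le N$, define $G_{N,j}$ by

$$
1-\Phi(z+\varepsilon G_{N,j})=\frac{\Gamma_j}{2\Gamma_{N+1}}.
$$

After a uniform random permutation, the pairs $\big(x_j,\varsigma_j(z+\varepsilon G_{N,j})\big)$ have the law of the sample $(X_i,Z_i)_{i\le N}$. The numbers $G_{N,j}$ decrease in $j$. By (14), $G_{N,j}\to G_j$ almost surely for each $j$. It suffices to prove convergence in probability under this coupling.

Let $\mathcal B_N=\{\vartheta\in[-1,1]^4:a,b\le\varepsilon^{3/4}\}$. For $\vartheta\in\mathcal B_N$, and for $\theta$ with values in $\mathcal B_N$, define

$$
\Lambda_N(\vartheta)=\mathbb E\big[\ell(Z;\vartheta)\mathbf 1_{|Z|\le\sqrt z}\big],\qquad\mathcal M_N(\theta)=\mathbb E\,\Lambda_N(\theta(X)).
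$$

For large $N$, Lemma 1(i) applies on this range. So the derivatives of $\Lambda_N$ up to order three are bounded on the convex set $\mathcal B_N$, uniformly in $N$. At $0$, its gradient and Hessian differ from those in Lemma 4 by $o(\varepsilon^8)$.

The following statements hold with probability tending to one.

- **(a)** The proportion of runs with $|Z_i|>\sqrt z$ is at most $\varepsilon^8$. Indeed, its expectation is at most $e^{-z/2}$.
- **(b)** The contribution of the other runs to $L_N(\theta)$ is within $\varepsilon^8$ of $\mathcal M_N(\theta)$, for every $\theta$ with values in $\mathcal B_N$. The summands and their Lipschitz constants are bounded by a power of $z$. Hoeffding's inequality on a net of mesh $1/N$ thus gives a uniform error $O_P(N^{-1/3})$.
- **(c)** Each of the sets $\{X_i:Z_i\ge z/2\}$ and $\{X_i:Z_i\le-z/2\}$ is $\varepsilon$-dense in $D$. To see this, cover $D$ by $O(z^M)$ balls of radius $\varepsilon/2$ centered in $D$. Each is missed with probability at most $\exp\{-N(1-\Phi(z/2))(\varepsilon/2)^\beta\}$, and $N(1-\Phi(z/2))=N^{3/4+o(1)}$.

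In addition, $\hat\theta\to0$ in probability by Theorem 1. Every subsequence therefore has a further subsequence along which, almost surely, $\hat\theta\to0$ and (a)–(c) hold eventually. We fix such a subsequence, and an outcome for which Proposition 1(i) and the almost sure properties above also hold. The rest of the proof is deterministic, and constants may depend on the outcome.

**Step 2: reduction to a smooth criterion.** Since $L_N(\hat\theta)>-\infty$, every run lies in the closed support of the fitted distribution. Hence $\hat b(X_i)\le C\varepsilon$ whenever $Z_i\ge z/2$, and similarly for $\hat a$. Both polynomials have bounded Lipschitz constants, so (c) gives

$$
\hat a,\hat b\le C\varepsilon\quad\text{on }D. \tag{15}
$$

Thus $\hat\theta$ has values in $\mathcal B_N$. Since $\ell$ is bounded above, (a) and (b) give $L_N(\hat\theta)\le\mathcal M_N(\hat\theta)+O(\varepsilon^8)$.

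Call a sequence $\theta_N\to0$ *admissible* if its closed supports contain all runs and both shape functions are uniformly $s\varepsilon(1+o(1))$. Given such a sequence, multiply both shape functions by $1-\varepsilon^6$ to obtain $\theta_N'$, which lies in $\Theta$ for large $N$.

Lemma 1(ii) with $\delta=\varepsilon^6$ bounds every log-density at $\theta_N'$ below by $-Cz\log z$. By (a), (b) and the Lipschitz property of $\mathcal M_N$, we get $L_N(\theta_N')\ge\mathcal M_N(\theta_N)-O(\varepsilon^6)$. The definition of $\hat\theta$ now yields

$$
\mathcal M_N(\hat\theta)\ge\mathcal M_N(\theta_N)-O(\varepsilon^6)\quad\text{for every admissible }\theta_N. \tag{16}
$$

**Step 3: first order of the shape parameters.** The choice $m=r=0$, $a=b=s/\max_i|Z_i|$ is admissible, and $\max_i|Z_i|=z+O(\varepsilon)$. Expand both sides of (16) at $0$. Since the $(m,r)$-block of the Hessian is negative definite, we obtain

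$$
\gamma\,\mathbb E[\hat a+\hat b]+C(\|\hat a\|^2+\|\hat b\|^2)\ge2\gamma s\varepsilon-O(\varepsilon^2). \tag{17}
$$

By (15), $\mathbb E[\hat a]\le C\varepsilon-\mathbb E|\hat a|$, and likewise for $\hat b$. As $\hat a,\hat b\to0$, inequality (17) first gives $\|\hat a\|+\|\hat b\|=O(\varepsilon)$. It then gives $\mathbb E[\hat a+\hat b]\ge2s\varepsilon-O(\varepsilon^2)$.

Consider any limit point of $(\hat a,\hat b)/(s\varepsilon)$, viewed as a function on $\Xi$. The support constraints make it at most one at every $\xi_j$, hence everywhere. Its $\nu$-integral is at least two, so it equals one. Thus $\hat a/(s\varepsilon)\to1$ and $\hat b/(s\varepsilon)\to1$ uniformly.

**Step 4: local coordinates.** The function $r\mapsto\Lambda_N(0,r,s\varepsilon e^r,s\varepsilon e^r)$ has derivative $O(\varepsilon)$ at $0$. Its second derivative is at most $-I/2$ on a fixed neighborhood of $0$. It therefore has a critical point $r_N=O(\varepsilon)$, which is deterministic. Put

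$$
s_N=se^{r_N},\qquad\vartheta_N=(0,r_N,s_N\varepsilon,s_N\varepsilon),\qquad\kappa_N=s_N\,\partial_a\Lambda_N(\vartheta_N)\to\kappa.
$$

At $\vartheta_N$, symmetry (10) gives $\partial_m\Lambda_N=0$ and $\partial_a\Lambda_N=\partial_b\Lambda_N$. The choice of $r_N$ gives $\partial_r\Lambda_N=-2\kappa_N\varepsilon$.

For $\theta=(m,r,a,b)$, define

$$
\rho=r-r_N,\qquad\eta(-1,\cdot)=\frac a{s_N\varepsilon}-1,\qquad\eta(1,\cdot)=\frac b{s_N\varepsilon}-1,
$$

$$
h=\frac{\rho-\eta}{\varepsilon^2}\in W,\qquad t=\|m\|+\|\rho\|.
$$

We consider sequences with $t\to0$ and $\|\eta\|\to0$. By Step 3, $\hat\theta$ is one of them.

In Taylor's formula at $\vartheta_N$, the linear term is $-\kappa_N\varepsilon^3\nu(h)$. The quadratic terms involving the shapes are $O(\varepsilon t\|\eta\|+\varepsilon^2\|\eta\|^2)$. Using $\|\eta\|\le t+\varepsilon^2\|h\|$ and $\varepsilon^3t\|h\|\le\varepsilon t^2+\varepsilon^5\|h\|^2$, we find

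$$
\mathcal M_N(\theta)-\Lambda_N(\vartheta_N)=-\kappa_N\varepsilon^3\nu(h)-\tfrac12\mathbb E[m^2+I\rho^2]+o(t^2)+O(\varepsilon^5\|h\|^2). \tag{18}
$$

The standardized endpoint on side $\varsigma$ is $\varsigma(z+\varepsilon H)$, where

$$
H=\frac1{\varepsilon^2}\left(\frac{e^\rho}{1+\eta}-1\right)+\frac{\varsigma m}\varepsilon
=h+\frac{\varsigma m}\varepsilon+O\left(\frac{t^2}{\varepsilon^2}+\|\eta\|\,\|h\|\right). \tag{19}
$$

The support constraints read $H(\xi_j)\ge G_{N,j}$ for $j\le N$. We will also use the identity

$$
\kappa\sum_{j\in J}w_j\varsigma_jm(x_j)=\mathbb E[m^*m],\qquad m\in V_1/\sigma, \tag{20}
$$

which follows from (9). Finally, define the centered criterion

$$
\mathcal R_N(\theta)=\mathcal M_N(\theta)-\Lambda_N(\vartheta_N)+\kappa_N\varepsilon^3\sum_{j\in J}w_jG_{N,j}.
$$

**Step 5: a competitor.** For $h\in W$, let $Ph$ be the component $p_2$ of its canonical decomposition. The map $P$ is linear. Define $h_N\in W$ by

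$$
h_N(\xi_j)=G_{N,j}-\varepsilon\varsigma_jm^*(x_j)+\varepsilon^{3/2},\qquad j\in J.
$$

Then $h_N\to h^*$. Let $\theta_N$ have the coordinates $m=\varepsilon^2m^*$, $\rho=\varepsilon^2Ph_N$ and $\eta=\rho-\varepsilon^2h_N$. By (6), this is a GLaM.

By (19), $H=h_N+\varepsilon\varsigma m^*+O(\varepsilon^2)$. The constraints indexed by $J$ therefore hold for large $N$. For the others, choose $j_0$ with $G_{j_0}<\min h^*-1$. Since $H\to h^*$ uniformly and $G_{N,j}\le G_{N,j_0}$ for $j\ge j_0$, all constraints with $j\ge j_0$ hold eventually. The finitely many remaining ones hold because they are strict for $h^*$.

So $\theta_N$ is admissible. Equations (8), (18) and (20) give its value, and (16) then yields

$$
\mathcal R_N(\hat\theta)\ge\tfrac12\varepsilon^4\,\mathbb E\big[(m^*)^2-I(p_2^*)^2\big]+o(\varepsilon^4). \tag{21}
$$

**Step 6: the estimator.** From now on, $m,\rho,\eta,h,t,H$ refer to $\hat\theta$. Define the weighted slack

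$$
\Delta=\sum_{j\in J}w_j\{H(\xi_j)-G_{N,j}\},
$$

in which every term is nonnegative. The evaluations at $(\xi_j)_{j\in J}$ control the norm on $W$, and $\|\eta\|\to0$. Hence (19) implies

$$
\|h\|\le C(1+\Delta+t^2/\varepsilon^2). \tag{22}
$$

Put $\delta=t+\varepsilon^2\|h\|$, so that $\|\eta\|\le\delta\to0$. Substitute (8), (19) and (20) into (18) to get

$$
\mathcal R_N(\hat\theta)=-\kappa_N\varepsilon^3\Delta+\frac{\kappa_N}\kappa\varepsilon^2\,\mathbb E[m^*m]-\tfrac12\mathbb E[m^2+I\rho^2]+o(t^2)+O(\varepsilon^3\delta\|h\|).
$$

By (22),

$$
\varepsilon^3\delta\|h\|\le C(\varepsilon^3t+\varepsilon^5\|h\|)+C\delta(\varepsilon^3\Delta+\varepsilon t^2).
$$

A second use of (22), together with $\varepsilon^3t\le\varepsilon^5+\varepsilon t^2$, shows that this is $o(\varepsilon^4+t^2+\varepsilon^3\Delta)$. Replacing $\kappa_N$ by $\kappa$ causes an error of the same order.

Set $\bar m=m/\varepsilon^2$ and $\bar\rho=\rho/\varepsilon^2$. Comparing with (21) and dividing by $\varepsilon^4$, we obtain

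$$
\frac{\kappa\Delta}\varepsilon+\frac12\mathbb E\big[(\bar m-m^*)^2\big]+\frac I2\mathbb E\big[\bar\rho^2-(p_2^*)^2\big]\le o\Big(1+\|\bar m\|^2+\|\bar\rho\|^2+\frac\Delta\varepsilon\Big). \tag{23}
$$

It follows that $\Delta/\varepsilon$, $\bar m$ and $\bar\rho$ are bounded. By (22) and (19), $h(\xi_j)\to G_j$ for $j\in J$. Therefore $h\to h^*$ and $H\to h^*$.

The identity $h=\bar\rho-\eta/\varepsilon^2$ is a decomposition of the form (6). So $\bar\rho-Ph$ lies in $V_2\cap V_3\cap V_4$ and is orthogonal to $Ph$. This gives

$$
\mathbb E[\bar\rho^2]=\mathbb E[(Ph)^2]+\mathbb E[(\bar\rho-Ph)^2],\qquad Ph\to p_2^*.
$$

Inequality (23) now forces $\bar m\to m^*$ and $\bar\rho\to p_2^*$. Consequently, the two components of $\eta/\varepsilon^2=\bar\rho-h$ converge to $-p_3^*$ and $-p_4^*$. These are the limits stated in the theorem.

They imply $\hat\lambda_3-\hat\lambda_4=O(\varepsilon^3)$. By (2), $\hat\mu-\hat\lambda_1=O(\varepsilon^3)$, which proves the assertion about the mean. Finally, (14) gives

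$$
N\pi_N=\int_\Xi N\{1-\Phi(z+\varepsilon H)\}\,\mathrm d\nu\to\nu(e^{-h^*}),
$$

and Proposition 1(ii) identifies this limit. ∎
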